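\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{obs}{Observation}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1 \rangle}

\begin{document}

\title{Deconvolution with Almost a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Abstract: Felzenszwalb \cite{Box} showed that $\ell_1$ minimization
inverts the valid convolution with a box of width $k$ on signals of
length $n$ with fewer than $\lfloor n/k \rfloor$ nonzeros. We determine
how far this can be improved if each weight of the box may be changed
by at most $\epsilon$. For $n \ge k^{1+\delta}$ the best threshold is
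$\min\{n, \frac{n}{k}(1+\epsilon n)\}$, up to constant factors that
depend only on $\delta>0$. In this range a suitable ripple of size $k/n$
lets us recover a constant fraction of nonzeros, stably and from the
same number of measurements. We also show that when $k \to \infty$ and
$n = k^{1+o(1)}$, no filter of width $k$ reaches a constant fraction.

\bigskip

The box in a pixel-shift camera describes a sensor pixel that responds
equally to light at every point. Its Fourier transform has equally
spaced zeros, and this is why sparse periodic patterns are invisible to
it. Suppose we cover each pixel with a faint, known mask. The number of
measurements and the dimension of the kernel stay the same, but the
zeros move. We ask how strong the mask must be to achieve a given gain
in sparse recovery.

Let $n \ge k \ge 2$. Signals are one-dimensional and indexed from $0$.

Let $h \in \mathbb{R}^k$ be a \emph{mask}. The box is the all-ones mask
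$\one$. We observe $A_h x$, where
$$(A_h x)_t = \sum_{r=0}^{k-1} h_r x_{t+r}, \qquad 0 \le t \le n-k.$$
We only consider this valid convolution, since circular convolution is
invertible for almost every mask.

Let $s(h)$ be the smallest value of $|\supp(x)|$ among the signals
$x \in \mathbb{R}^n$ that are not the unique minimizer of $\|x'\|_1$
subject to $A_h x' = A_h x$. The results in \cite{Box} say that
$s(\one) \ge \lfloor n/k \rfloor$, with equality if $k$ divides $n$. We
study
$$s^*(n,k,\epsilon) = \max \{ s(h) : \|h-\one\|_\infty \le \epsilon \}.$$

Our main result (Theorem~\ref{thm:law}) is that for $n \ge k^{1+\delta}$
$$s^*(n,k,\epsilon) \asymp_\delta
\min\left\{n,\ \frac{n}{k}(1+\epsilon n)\right\}.$$
For example, when $n=k^2$ the box fails at $\sqrt{n}$ nonzeros. Changing
its weights by $1/n$ gains at most a constant factor, while changing them
by $1/\sqrt{n}$ can raise the threshold to a constant multiple of $n$.
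The masks come from a probabilistic construction, and we do not optimize
the constants.

Write $z_S$ for $z$ with the entries outside $S$ set to zero. By the
nullspace property (see \cite{CDD}), $s(h)$ is the smallest size of a set
$S$ such that $\|z_{\bar S}\|_1 \le \frac12 \|z\|_1$ for some nonzero
$z \in \ker(A_h)$. We can allow $z$ to be complex. Indeed, if
$\|z_{\bar S}\|_1 \le \gamma\|z\|_1$, then averaging over $\phi$ shows
that some nonzero $\re(e^{i\phi}z)$ satisfies the same inequality.

Let $H(\zeta) = \sum_r h_r \zeta^r$. Each zero $\zeta$ of $H$ gives a
kernel vector $(\zeta^t)_t$.

Let $\omega = e^{2\pi i/k}$ and
$I = \{j \in \mathbb{Z} : -k/2 < j \le k/2\}$. The zeros of the box are
$\omega^j$ for $j \in I \setminus \{0\}$. Given displacements
$\eta \in \mathbb{C}^I$ and coefficients $a \in \mathbb{C}^I$, define
$$\zeta_j = \omega^j e^{i\eta_j/k}, \qquad
(Fa)_t = \sum_{j \in I} a_j \omega^{jt}, \qquad
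(Za)_t = \sum_{j \in I} a_j \zeta_j^t.$$

Let $\av{v}_{p,M} = (\frac{1}{Mk}\sum_{0 \le t < Mk} |v_t|^p)^{1/p}$ be
the normalized norm over $M$ periods, so that
$\av{Fa}_{2,M} = \|a\|_2$. We abbreviate $\av{v}_{1,1}$ to $\av{v}$.
Products of vectors are taken entrywise. The letters $C$ and $c$ denote
positive constants that may change from line to line. They are absolute
unless we say otherwise.

\begin{prop}\label{prop:taylor}
If $M\|\eta\|_\infty \le 1$ then
\begin{align}
\av{Za-Fa}_{2,M} &\le 2M\|\eta a\|_2, \label{eq:first}\\
\av{Za-Fa-(it/k)F(\eta a)}_{2,M} &\le M^2\|\eta^2 a\|_2, \label{eq:second}\\
\av{Za}_{2,M} &\le 3\|a\|_2. \label{eq:bessel}
\end{align}
\end{prop}
\begin{proof}
We have $(Za)_t = \sum_{d \ge 0} \frac{(it/k)^d}{d!} F(\eta^d a)_t$.
Term $d$ has norm at most $M^d\|\eta^d a\|_2/d!$. Sum over $d \ge 1$,
$d \ge 2$ and $d \ge 0$ respectively.
\end{proof}

We start with the limit on what a mask can do. A faint mask can barely
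move the zeros near $1$, and those zeros are enough to build a comb with
wide teeth. This argument only needs the mask to be faint in mean square.

\begin{thm}\label{thm:upper}
Let $\|h-\one\|_2 \le \epsilon\sqrt{k}$ and $0<\gamma \le 1/2$. There are
a nonzero $z \in \ker(A_h)$ and a set $S$ with
$$\|z_{\bar S}\|_1 \le \gamma \|z\|_1, \qquad
|S| \le C\gamma^{-2}\,\frac{n}{k}(1+\epsilon n).$$
In particular $s(h) \le C\frac{n}{k}(1+\epsilon n)$.
\end{thm}
\begin{proof}
Let $M = \lceil n/k \rceil \le 2n/k$ and
$J = \lfloor \min\{k/4,\ 10^{-4}\gamma/(M\epsilon)\} \rfloor$, where
$1/0=\infty$. If $J=0$ the bound on $|S|$ is at least $n$ for a large
enough $C$, and we take $S$ to contain every index. Assume $J \ge 1$.

We first locate the zeros of $H$ near $1$. Let
$E(\zeta) = \sum_r (h_r-1)\zeta^r$. Fix $1 \le j < 2J$ and let
$\zeta = \omega^j e^{i\phi/k}$ for a complex $\phi$ with
$|\phi| \le 1/4$. Then
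$$(\zeta-1)H(\zeta) = (e^{i\phi}-1) + (\zeta-1)E(\zeta).$$
On this disc $|e^{i\phi}-1| \ge |\phi|/2$, $|\zeta-1| \le 13J/k$ and
$|E(\zeta)| \le 2k\epsilon$. Since $26J\epsilon < 1/8$, Rouch\'e's theorem
gives a zero $\phi=\eta_j$ in the disc. We have $\zeta_j \neq 1$, so
$H(\zeta_j)=0$. Moreover
$$|\eta_j| \le 26 (J/k) |E(\zeta_j)|.$$

Set $\eta_j=0$ for all other $j$. By \eqref{eq:bessel} for one period, the
matrix $(\zeta_j^r)_{0 \le r<k,\,j \in I}$ has norm at most $3\sqrt{k}$.
Applying its transpose to $h-\one$ gives
$\sum_j |E(\zeta_j)|^2 \le 9k^2\epsilon^2$. Hence
$$M\|\eta\|_2 \le 78 MJ\epsilon \le \gamma/64.$$

Now let $a_j = 1-|j-J|/J$ for $1 \le j<2J$ and $a_j=0$ otherwise. Let
$z=Za \in \ker(A_h)$ and $f=Fa$. By \eqref{eq:first},
$$\sum_{t<n} |z_t-f_t| \le Mk \cdot 2M\|\eta\|_2 \le \gamma n/16.$$
The sequence $|f_t| = \sin^2(\pi Jt/k)/(J\sin^2(\pi t/k))$ is the Fej\'er
kernel. It sums to $k$ over each period, so $\sum_{t<n}|f_t| \ge n/2$ and
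$\|z\|_1 \ge n/4$.

Let $W = \lceil 16k/(\gamma J) \rceil$ and
$S = \{0 \le t<n : \dist(t,k\mathbb{Z}) \le W\}$. Then
$$\sum_{t \in \bar S} |f_t| \le 2M\sum_{d>W} \frac{k^2}{4Jd^2}
\le \frac{nk}{JW} \le \frac{\gamma n}{16}.$$
Therefore $\|z_{\bar S}\|_1 \le \gamma n/8 \le \gamma\|z\|_1$. Finally
$|S| \le M(2W+1) \le Cn/(\gamma J)$, and
$1/J \le C(1/k+M\epsilon/\gamma)$.
\end{proof}

\begin{obs}
The same limit applies to every method that tolerates approximately sparse
signals. Suppose a method recovers each $x$ from $A_h x$ with $\ell_1$
error at most $B\min_{|S| \le s}\|x_{\bar S}\|_1$, where $B \ge 1$. It
must return $0$ when $A_h x=0$. Taking $x=z$ and $\gamma=1/(2B)$ in
Theorem~\ref{thm:upper} gives $s \le CB^2\frac{n}{k}(1+\epsilon n)$.
\end{obs}

To match Theorem~\ref{thm:upper} we choose the zeros first and then solve
for the mask.

Call $\eta$ \emph{odd} if it is real, $\eta_{-j}=-\eta_j$ for $|j|<k/2$,
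and $\eta_{k/2}=0$ when $k$ is even.

For $0<j<k/2$ let $w_j = 1/(k\sin(\pi j/k))$. Note that
$w_j \le 1/(2j)$. The next proposition shows that $w_j$ is the cost of
moving the $j$-th zero.

\begin{prop}\label{prop:mask}
Let $\eta$ be odd and $\nu = \|\eta\|_\infty \log k \le c$. There is a real
mask $h$ such that
\begin{enumerate}
\item[(a)] the complex kernel of $A_h$ is $\{Za : a_0=0\}$;
\item[(b)] $|h_r - 1 + \sum_{0<j<k/2} \eta_j w_j \cos(j\theta_r)| \le C\nu^2$
for every $r$, where $\theta_r=(2r+1)\pi/k$;
\item[(c)] $|H(\zeta)| \ge ck\min_{j \in I}|\zeta-\zeta_j|$ when $|\zeta|=1$.
\end{enumerate}
\end{prop}
\begin{proof}
For $v \in \mathbb{C}^k$ let $\hat v_j = \frac1k\sum_r v_r\omega^{jr}$ and
$\|v\|_* = \sum_j|\hat v_j|$. We have $\|v\|_\infty \le \|v\|_*$,
$\|vv'\|_* \le \|v\|_*\|v'\|_*$ and $\|\one\|_*=1$.

Let $u_r=r/k$. Then $\hat u_j = 1/(k(\omega^j-1))$ for $j \neq 0$, so
$\|u\|_* \le C\log k$.

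Let $\Gamma$ be the operator that multiplies $\hat v_j$ by $i\eta_j$. It
maps real vectors to real vectors because $\eta$ is odd. Let
$Qv = \sum_{d \ge 1}\Gamma^d(u^dv)/d!$. The norm of $Q$ with respect to
$\|\cdot\|_*$ is at most $e^{C\nu}-1$, which is $O(\nu)$ and less than
$1/3$. We define $h$ to be the solution of $h+Qh=\one$. It is real, and
$$\|h-\one\|_* \le 1/2, \qquad \|h-\one+\Gamma u\|_* \le C\nu^2.$$
Pairing $j$ with $-j$ gives
$(\Gamma u)_r = \sum_{0<j<k/2}\eta_jw_j\cos(j\theta_r)$. This proves (b).

Expanding $e^{i\eta_jr/k}$ in a power series shows that the $j$-th
coefficient of $h+Qh$ is $H(\zeta_j)/k$. So $H(\zeta_j)=0$ for $j \neq 0$.
These $k-1$ zeros are distinct and give independent kernel vectors. Since
$h_{k-1} \ge 1/2$, the kernel has dimension $k-1$. This proves (a).

For (c), write $(\zeta-1)H(\zeta) = h_{k-1}\prod_{l \in I}(\zeta-\zeta_l)$.
Let $\omega^j$ be a $k$-th root of unity closest to $\zeta$. For $l \neq j$,
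$$|\zeta-\zeta_l| \ge |\zeta-\omega^l|
\left(1-\frac{C\|\eta\|_\infty}{\dist(l-j,k\mathbb{Z})}\right).$$
The factors in parentheses have product at least $1-C\nu \ge 1/2$. Also
$\prod_{l \neq j}|\zeta-\omega^l| = |\sum_{r<k}(\zeta\omega^{-j})^r|
\ge 2k/\pi$. Since $|\zeta-1| \le 2$, we get
$|H(\zeta)| \ge ck|\zeta-\zeta_j|$.
\end{proof}

To reach sparsity $n/J$ we will leave the zeros with $|j|<J$ in place and
move the others. For a fixed integer $R \ge 5$ we divide them into two
groups, either of which may be empty,
$$P = \{j : J \le j < \min(J^R,k/2)\}, \qquad U = \{j : J^R \le j < k/2\}.$$
The zeros in $P$ are expensive. We move them so little that only the first
order term in \eqref{eq:second} matters, and we make that term large
whenever $Fa$ is concentrated. The zeros in $U$ are cheap, and we move them
far enough that none of their combinations is concentrated.

We use three published results.
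\begin{itemize}
\item (Talagrand; see \cite[Theorem 2.1.13]{TaoRMT}.) If $\xi$ has
independent entries in $[-1,1]$ and $\Phi$ is convex and $L$-Lipschitz for
the Euclidean norm, then
$\Pr(|\Phi(\xi)-\mathbb{E}\Phi(\xi)| \ge \lambda L) \le Ce^{-c\lambda^2}$.
\item (\v{S}id\'ak \cite{Sidak}.) If $X_1,\ldots,X_L$ are centered and
jointly Gaussian, then
$\Pr(|X_l| \le \lambda_l \text{ for all } l) \ge
\Pr(|X_1| \le \lambda_1)\Pr(|X_l| \le \lambda_l \text{ for all } l \ge 2)$.
\item (Bourgain \cite{Bourgain}; see also \cite[Theorem 6.1]{TaoB}.) Let
$p>2$. From a set of $L$ integers, keep each one independently with
probability $L^{2/p-1}$. With probability at least $9/10$, every
trigonometric polynomial $G$ whose frequencies were all kept satisfies
$\|G\|_{L^p} \le C_p\|G\|_{L^2}$, where $C_p$ depends only on $p$.
\end{itemize}
We also use classical inequalities for trigonometric polynomials
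\cite{Zygmund}. In particular, by Bernstein's inequality, the supremum
norm of a polynomial of degree at most $2N$ is at most twice its largest
absolute value on $16N$ equally spaced points.

\begin{prop}\label{prop:mid}
There are $K$ and $J_0$, depending only on $R$, such that for $J \ge J_0$
some $\xi \in [-1,1]^P$ has the following properties. Let
$(Ta)_t = \im \sum_{j \in P}\xi_ja_j\omega^{jt}$.
\begin{enumerate}
\item[(a)] $\|a_P\|_2 \le K(\sqrt{J}\av{Fa} + \av{Ta})$ whenever $Fa$ is real.
\item[(b)] $|\sum_{j \in P}\xi_jw_j\cos(j\theta)| \le C/\sqrt{J}$ for all
real $\theta$.
\end{enumerate}
\end{prop}
\begin{proof}
Let the $\xi_j$ be independent standard Gaussians conditioned to lie in
$[-1,1]$. We show that (b) holds with probability at least $e^{-5J}$ and
that (a) fails with smaller probability.

For (b), split the sum into blocks $N \le j<2N$ with $N=2^lJ$, $l \ge 0$.
Require block $l$ to be at most $2(l+1)/\sqrt{N}$ in absolute value on
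$16N$ equally spaced points. By Bernstein's inequality, and summing over
$l$, these constraints imply (b). Before conditioning, each constrained
variable is Gaussian with variance at most $1/N$, so its constraint fails
with probability at most $e^{-2(l+1)^2}$. Use \v{S}id\'ak's inequality to
remove these constraints one at a time, keeping the conditions
$|\xi_j| \le 1$. The conditional probability that all of them hold is at
least
$$\prod_{l \ge 0}\left(1-e^{-2(l+1)^2}\right)^{16 \cdot 2^lJ}
\ge \exp\Big(-32J\sum_{l \ge 0}2^le^{-2(l+1)^2}\Big) \ge e^{-5J}.$$

For (a), let $K \ge 1$, $\mu=1/(K\sqrt{J})$ and
$$X = \{a_P : Fa \text{ is real},\ \av{Fa} \le \mu,\ \|a_P\|_2=1\}
\subseteq \mathbb{C}^P.$$
By homogeneity it is enough to show that $\av{Ta} \ge 1/K$ for all
$a \in X$.

\emph{Covering $X$.} For $J^{-R} \le \beta \le 1$ we can cover $X$ by
$\exp(CR^2\beta^{-2}\log^2J)$ balls of radius $\beta\mu$ in
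$\ell_\infty$. Indeed, by Fourier inversion each $a \in X$ is a convex
combination of vectors $\pm\mu(e^{-ij\theta})_{j \in P}$. By Hoeffding's
inequality and a union bound over $P$, some average of
$\lceil CR\beta^{-2}\log J \rceil$ such vectors is within $\beta\mu/2$ of
$a$. Rounding each $\theta \in [0,2\pi)$ to a multiple of $J^{-2R}/2$ adds
an error of at most $\beta\mu/2$. Counting the rounded averages gives the
bound.

\emph{Choosing a level.} Let $\sigma \le 1/6$ be a positive absolute
constant, fixed below. For $a \in X$ and $0 \le l \le 2R$ let
$$\mu_l = \mu J^{-l/4}, \qquad
\tau_l = \Big(\sum_{j \,:\, |a_j| \le \mu_l}|a_j|^2\Big)^{1/2}.$$
Then $\tau_0=1$. Also $\tau_{2R} \le J^{R/2}\mu_{2R} = \mu < \sigma^{2R}$
if $J_0$ is large. So there is an $l<2R$ with $\tau_l \ge \sigma^l$ and
$\tau_{l+1}<\sigma^{l+1}$.

Use the cover with $\beta=\sigma^{2R}J^{-(l+1)/4}/2$, which is at least
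$J^{-R}$ if $J_0$ is large. Take the center of a ball containing $a$, and
obtain $v$ from it by setting the entries of modulus at most $\mu_{l+1}/2$
to zero. If $v_j=0$ then $|a_j| \le \mu_{l+1}$. Otherwise
$|a_j| \ge \mu_{l+1}/4$, and so $|a_j-v_j| \le 2\sigma^{2R}|a_j|$.
Therefore
$$\|a-v\|_2 \le \tau_{l+1}+2\sigma^{2R} \le 3\sigma^{l+1}.$$
The set $\Omega=\{j \in P : |v_j| \le 2\mu_l\}$ contains every $j$ with
$|a_j| \le \mu_l$. Hence
$$\|v_\Omega\|_2 \ge \sigma^l-3\sigma^{l+1} \ge \sigma^l/2.$$
The vectors $v$ that arise at level $l$ do not depend on $\xi$. There are
at most $\exp(C_RJ^{(l+1)/2}\log^2J)$ of them, where $C_R$ depends only on
$R$.

\emph{A single $v$.} Condition on the $\xi_j$ with $j \notin \Omega$. By
Parseval's identity, $\av{Tv}$ is a $2\mu_l$-Lipschitz function of the
remaining $\xi_j$. It is also convex. Let
$V_t=\sum_{j \in \Omega}(\im (v_j\omega^{jt}))^2$. Adding a constant to a
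symmetric variable cannot decrease its expected absolute value, so
Khintchine's inequality gives $\mathbb{E}|(Tv)_t| \ge c\sqrt{V_t}$.

We have $V_t \le \|v_\Omega\|_2^2$. Since $0<2j<k$, the mean of $V_t$ over
a period is $\|v_\Omega\|_2^2/2$. So the mean of $\sqrt{V_t}$ is at least
$\|v_\Omega\|_2/2$. Thus $\mathbb{E}\av{Tv} \ge \kappa\sigma^l$ for an
absolute $\kappa>0$ that does not depend on $\sigma$. By Talagrand's
inequality,
$$\Pr\left(\av{Tv}<\kappa\sigma^l/2\right)
\le C\exp(-c\sigma^{2l}/\mu_l^2)
\le C\exp(-c\sigma^{4R}K^2J^{1+l/2}).$$

\emph{All of $X$.} Fix $\sigma=\min\{1/6,\kappa/12\}$. Note that
$J^{(l+1)/2}\log^2J \le CJ^{1+l/2}$. If $K$ is large in terms of $R$, the
union of the events above, over all $l$ and $v$, has probability less than
$e^{-5J}$. Outside this union every $a \in X$ satisfies
$$\av{Ta} \ge \av{Tv}-\|a-v\|_2 \ge \kappa\sigma^l/2-3\sigma^{l+1}
\ge \kappa\sigma^{2R}/4.$$
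This is at least $1/K$ when $K$ is large.
\end{proof}

\begin{prop}\label{prop:high}
Let $J \ge J_0$ and let $m>2k^{1/R}$ be an integer. There are integers
$b_j$, $j \in U$, with $0<|b_j| \le k^{1/R}$ and the following properties.
Here $C$ and $J_0$ depend only on $R$.
\begin{enumerate}
\item[(a)] If $g_t = \re\sum_{j \in U}a_je^{2\pi i(mj+b_j)t/(mk)}$ then
$\|a_U\|_2 \le C\av{g}_{1,m}$.
\item[(b)] $|\sum_{j \in U}b_jw_j\cos(j\theta)| \le C/J$ for all real $\theta$.
\end{enumerate}
\end{prop}
\begin{proof}
Define $p>2$ by $1-2/p=1/(4R)$. We treat each block $N \le j<2N$, with
$N=2^lJ^R<k/2$, separately.

Let $B=\lfloor N^{1/R} \rfloor$. The integers $mj+b$ with $N \le j<2N$ and
$0<|b| \le B$ are distinct, and there are $2NB \le N^2$ of them. Keep a
random subset as in Bourgain's theorem. Each integer is kept with
probability at least $N^{-1/(2R)}$. Choose $b_j$ uniformly among the $b$
for which $mj+b$ was kept, independently for each $j$. Set $b_j=0$ if there
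is no such $b$.

The probability that some $b_j$ is zero is at most $N\exp(-N^{1/(2R)})$,
which is less than $1/10$ if $J_0$ is large. The $b_j$ are independent and
symmetric, and $|b_jw_j| \le B/N$. By the inequalities of Hoeffding and
Bernstein, with probability at least $9/10$ the contribution of the block
to (b) is at most $CB\sqrt{(\log N)/N}$ for all $\theta$. Fix an outcome
where this holds, Bourgain's inequality holds, and no $b_j$ is zero.

Summing over the blocks bounds the expression in (b) by
$CJ^{1-R/2}\sqrt{\log J} \le C/J$, since $R \ge 5$.

For (a), let $G(\theta)=\sum_{j \in U}a_je^{i(mj+b_j)\theta}$. The
frequencies from block $N$ lie in $(mN/2,2mN)$, so each dyadic interval
meets at most three blocks. Therefore each dyadic piece $G_l$ of $G$
satisfies $\|G_l\|_{L^p} \le C\|G_l\|_{L^2}$. By the Littlewood--Paley
inequality,
$$\|G\|_{L^p} \le C\Big(\sum_l\|G_l\|_{L^p}^2\Big)^{1/2} \le C\|a_U\|_2.$$
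The frequencies of $G$ are distinct and lie in $(0,mk/2)$. So
$\av{g}_{2,m}=\|a_U\|_2/\sqrt2$, and the Marcinkiewicz--Zygmund sampling
inequality gives $\av{g}_{p,m} \le C\|G\|_{L^p} \le C\av{g}_{2,m}$. By
H\"older's inequality
$\av{g}_{2,m} \le \av{g}_{1,m}^{\alpha}\av{g}_{p,m}^{1-\alpha}$ with
$\alpha=(p-2)/(2p-2)$. Hence $\av{g}_{2,m} \le C\av{g}_{1,m}$.
\end{proof}

We now combine the two groups. They can be separated exactly, because
averaging a kernel vector over $m$ consecutive periods removes the
frequencies in $U$.

\begin{thm}\label{thm:construct}
Let $0<\delta \le 1$, $k \ge k_0$ and $n \ge k^{1+\delta}$. For every
integer $J \ge 1$ there is a mask $h$ with
$\|h-\one\|_\infty \le Ck/(nJ)$ such that for all $v \in \mathbb{R}^n$
\begin{equation}\label{eq:robust}
\|v\|_2 \le C\sqrt{J/n}\,\|v\|_1 + C\sqrt{J}\,\frac{n}{k}\,\|A_hv\|_2.
\end{equation}
In particular $s(h) \ge cn/J$. Here $k_0$, $C$ and $c$ depend only on
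$\delta$.
\end{thm}
\begin{proof}
Let $R=\lceil 5/\delta \rceil$. By changing the constants we can assume
$J \ge J_0$, where $J_0$ is large in terms of $R$. Let
$m=\lfloor n/(2k) \rfloor$. For large $k$ we have
$m \ge n/(4k) \ge k^\delta/4 > 2k^{1/R}$.

\emph{The mask.} Take $\xi$ and $b$ from Propositions~\ref{prop:mid}
and~\ref{prop:high}. Let $\eta$ be odd, with
$$\eta_j=0 \quad (0 \le j<J), \qquad
\eta_j=\frac{\xi_j}{m\sqrt{J}} \quad (j \in P), \qquad
\eta_j=\frac{2\pi b_j}{m} \quad (j \in U).$$
If $U$ is not empty then $J \le k^{1/R}$. So in all cases, for large $k$,
$$\nu^2 = \|\eta\|_\infty^2\log^2k
\le \frac{4\pi^2k^{3/R}\log^2k}{m^2J} \le \frac{1}{mJ}.$$
Let $h$ be the mask from Proposition~\ref{prop:mask}. Parts (b) of
Propositions~\ref{prop:mask}, \ref{prop:mid} and~\ref{prop:high} give
$\|h-\one\|_\infty \le C/(mJ) \le Ck/(nJ)$.

Let $z=Za$ be a real kernel vector. The $\zeta_j$ are distinct and
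$\zeta_{-j}=\overline{\zeta_j}$, so $a_{-j}=\overline{a_j}$, with indices
taken modulo $k$. Write $a=a'+a''$, where $a''$ is the part on $U \cup -U$.
For vectors that vanish on $U \cup -U$ we can apply
Proposition~\ref{prop:taylor} with $M=m$, since the remaining displacements
satisfy $m|\eta_j| \le 1/\sqrt{J}$.

\emph{Bounding $a'$.} For $0 \le t<mk$ let
$y_t=\frac1m\sum_{q=0}^{m-1}z_{t+qk}$. All the indices are below
$2mk \le n$, so $\av{y}_{1,m} \le 4\|z\|_1/n$. We have $y=Zd$ with
$$d_j = a_j \cdot \frac1m\sum_{q=0}^{m-1}e^{iq\eta_j}.$$
This is zero on $U \cup -U$ because $0<|b_j|<m$. Elsewhere
$|q\eta_j| \le 1$, so $|d_j| \ge |a_j|/2$. The vector $Fd$ is real and
$F(\eta d)=2i\,Td/(m\sqrt{J})$. By \eqref{eq:second},
$$y_t = (Fd)_t - \frac{t}{mk} \cdot \frac{2(Td)_t}{\sqrt{J}} + \Delta_t,
\qquad \av{\Delta}_{2,m} \le \frac{\|d\|_2}{J}.$$

Both $Fd$ and $Td$ have period $k$. On a residue class modulo $k$ the first
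two terms therefore have the form $\alpha+\beta u$, where $u$ runs over
$m \ge 2$ points of $[0,1]$ with spacing $1/m$. Pairing points that are
$\lfloor m/2 \rfloor$ steps apart shows that the mean of $|\alpha+\beta u|$
is at least $|\beta|/9$. It is also at least $|\alpha|-|\beta|$, and so it
is at least $(|\alpha|+|\beta|)/19$. Averaging over the residue classes,
$$\av{Fd}+\av{Td}/\sqrt{J} \le 19\left(\av{y}_{1,m}+\|d\|_2/J\right).$$

Outside $P \cup -P$ the vector $d$ has at most $2J$ nonzero entries, each
of modulus at most $\av{Fd}$. Together with
Proposition~\ref{prop:mid}(a) this gives
$$\|d\|_2 \le C\left(\sqrt{J}\av{Fd}+\av{Td}\right)
\le C\sqrt{J}\av{y}_{1,m}+C\|d\|_2/\sqrt{J}.$$
If $J_0$ is large the last term is at most $\|d\|_2/2$. Thus
$\|a'\|_2 \le 2\|d\|_2 \le C\sqrt{J}\|z\|_1/n$.

\emph{Bounding $a''$.} By Proposition~\ref{prop:high}(a) and
\eqref{eq:bessel},
$$\|a''\|_2 \le C\av{Za''}_{1,m} \le C\left(\av{z}_{1,m}+3\|a'\|_2\right)
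\le C\sqrt{J}\|z\|_1/n.$$

Since $|\zeta_j|=1$ and $\|\eta\|_\infty \le 1$, we can apply
\eqref{eq:bessel} with $M=1$ to each period in turn. This shows that
\begin{equation}\label{eq:sieve}
\sum_{t<n}|(Z\tilde a)_t|^2 \le 18n\|\tilde a\|_2^2
\qquad \text{for all } \tilde a \in \mathbb{C}^I.
\end{equation}
Hence $\|z\|_2 \le C\sqrt{J/n}\|z\|_1$, which is \eqref{eq:robust} for
kernel vectors. Since $\|z_S\|_1 \le \sqrt{|S|}\|z\|_2$, it follows that
$s(h) \ge cn/J$.

\emph{Vectors outside the kernel.} Let $g \in \mathbb{R}^{n-k+1}$ and
$G(\zeta)=\sum_tg_t\zeta^t$. The entries of $A_h^\top g$ are the
coefficients of $HG$. By transposing \eqref{eq:sieve}, for every real
$\phi$,
$$\sum_{j \in I}|G(\zeta_je^{i\phi})|^2 \le 18n\|g\|_2^2.$$
Integrating over $|\phi| \le 1/(12n)$ shows that the arcs of this radius
around the $\zeta_j$ carry at most half of
$\int_0^{2\pi}|G(e^{i\theta})|^2d\theta=2\pi\|g\|_2^2$. Outside these arcs
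$|H| \ge ck/n$ by Proposition~\ref{prop:mask}(c). So
$\|A_h^\top g\|_2 \ge c(k/n)\|g\|_2$.

Now write $v=z+v'$ with $z$ in the kernel and $v'$ orthogonal to it. Then
$\|v'\|_2 \le C(n/k)\|A_hv\|_2$, and
$$\|v\|_2 \le C\sqrt{J/n}\left(\|v\|_1+\sqrt{n}\|v'\|_2\right)+\|v'\|_2.$$
This gives \eqref{eq:robust}.
\end{proof}

\begin{thm}\label{thm:law}
Let $\delta>0$, $n \ge k^{1+\delta}$ and $\epsilon \ge 0$. Then
$$c_\delta\min\left\{n,\ \frac{n}{k}(1+\epsilon n)\right\}
\le s^*(n,k,\epsilon) \le
C\min\left\{n,\ \frac{n}{k}(1+\epsilon n)\right\},$$
where $C$ is absolute and $c_\delta>0$ depends only on $\delta$.
\end{thm}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and $s(h) \le n$.

For the lower bound we can assume $\delta \le 1$. The box gives
$s^* \ge \lfloor n/k \rfloor \ge n/(2k)$ by \cite{Box}. This is enough if
$\epsilon=0$ or $k<k_0$. Otherwise let $C_\delta$ be the constant $C$ of
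Theorem~\ref{thm:construct}, and apply that theorem with
$J=\lceil C_\delta k/(\epsilon n) \rceil$. We get
$s^* \ge c_\delta\min\{n,\epsilon n^2/k\}$. The larger of the two bounds
gives the result.
\end{proof}

\begin{obs}
The improvement survives noise. Let $h$ be as in
Theorem~\ref{thm:construct}, $|\supp(x)| \le c_\delta n/J$ and
$\|y-A_hx\|_2 \le \lambda$. If $x'$ minimizes $\|x'\|_1$ subject to
$\|y-A_hx'\|_2 \le \lambda$, then
$\|x'-x\|_2 \le C_\delta\sqrt{J}(n/k)\lambda$.
\end{obs}

To see this let $v=x'-x$ and $S=\supp(x)$. Then $\|A_hv\|_2 \le 2\lambda$
and $\|v\|_1 \le 2\|v_S\|_1 \le 2\sqrt{|S|}\|v\|_2$. For small $c_\delta$
the first term on the right of \eqref{eq:robust} is at most $\|v\|_2/2$.

With $J=1$ we recover a constant fraction of nonzeros while amplifying the
noise by $O_\delta(n/k)$. The box already amplifies noise by this order on
signals with $n/(2k)$ nonzeros, whatever method is used. For
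$q=\lfloor n/(4k) \rfloor \ge 2$, let $x_{lk}=-x_{lk+1}=\min\{l,q-l\}$ for
$0 \le l \le q$, with all other entries zero. Then $\|x\|_2 \ge cq^{3/2}$
and $\|A_{\one}x\|_2 \le \sqrt{q}$. So noise of norm $\sqrt{q}$ can make $x$
indistinguishable from $0$.

\begin{obs}
The agreement between the $\ell_1$ and $\ell_0$ thresholds found in
\cite{Box} does not extend to nearby masks. For almost every $h$, the map
$A_h$ is injective on signals with at most $(n-k+1)/2$ nonzeros. Yet
$s(h) \le Cn/k$ whenever $\|h-\one\|_\infty \le 1/n$.
\end{obs}

Each maximal minor of $A_h$ is a polynomial in $h$. It is nonzero when
$H=(\zeta-1)^{k-1}$, because a nonzero kernel vector is then a polynomial
in $t$ with at most $k-2$ zeros. So for almost every $h$ any $n-k+1$
columns are independent. The second claim is Theorem~\ref{thm:upper}.

Finally we show that the assumption $n \ge k^{1+\delta}$ cannot be removed
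from Theorem~\ref{thm:law}. This obstruction applies to all masks, however
far they are from the box.

\begin{thm}\label{thm:short}
For every $0<\rho<1$ there are $\delta>0$ and $k_0$ such that, if
$k \ge k_0$ and $k \le n \le k^{1+\delta}$, then $s(h) \le \rho n$ for
every $h \in \mathbb{R}^k$.
\end{thm}
\begin{proof}
Let $B=2/\rho$. We will use large integers $Q$, $D$ and $G$. The first two
depend only on $\rho$, and $G$ depends only on $D$. Let
$\tau=2^{-D-3}e^{-B}$ and $\delta=2^{-D-1}$. In this proof $C$ and $c$ may
depend on $\rho$, and $k$ is large.

Suppose $s(h)>\rho n$. Then no set of at most $\rho n$ indices carries half
of the $\ell_1$ norm of a nonzero kernel vector. Let
$L=\lfloor \rho n \rfloor \ge \rho n/2$.

\emph{The zeros are near the unit circle.} No column of $A_h$ is zero, so
$h_0h_{k-1} \neq 0$. Write the $k-1$ zeros of $H$, with multiplicity, as
$e^{\lambda/n}$ with $|\im\lambda| \le \pi n$. The $L$ entries at the
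heavier end of the kernel vector $(e^{\lambda t/n})_t$ carry at least a
fraction $1-e^{-|\re\lambda|\rho/2}$ of its norm. So $|\re\lambda| \le B$.

Round the real and imaginary parts of each $\lambda$ toward zero, to
multiples of $\tau$. This moves $\lambda$ by at most $2\tau \le 1/4$.

\emph{The zeros do not cluster.} Suppose $Q+1$ of them round to the same
point $\lambda'$. Let $z_t$ be the divided difference of $\zeta^t$ at these
zeros. Then $z \in \ker(A_h)$, because the divided difference of
$\zeta^tH(\zeta)$ vanishes. Also $z_t$ is the sum of the $\binom{t}{Q}$
monomials of degree $t-Q$ in these zeros. Each monomial equals
$e^{\lambda'(t-Q)/n}$ times a number within $1/2$ of $1$. Therefore
$$\frac{e^{-B}}{2}\binom{t}{Q} \le |z_t| \le 2e^B\binom{t}{Q}.$$
The fraction of $\|z\|_1$ carried by the first $n-L$ entries is at most
$$4e^{2B}\binom{n-L}{Q+1}\Big/\binom{n}{Q+1} \le 4e^{2B}(1-\rho/2)^{Q+1}.$$
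For large $Q$ this is less than $1/2$, a contradiction.

So there are at least $(k-1)/Q$ distinct rounded points. They lie on at
most $2B/\tau+1$ vertical lines. Hence there are $u \in [-B,B]$ and a set
$Y_0 \subseteq \tau\mathbb{Z} \cap [-\pi n,\pi n]$, with
$|Y_0| \ge ck \ge cnk^{-\delta}$, such that $u+iy$ is a rounded point for
every $y \in Y_0$.

\emph{The zeros contain a cube.} We choose
$d_1,\ldots,d_D \in \tau\mathbb{Z} \cap [-2\pi n,2\pi n]$ in turn, setting
$Y_l=Y_{l-1} \cap (Y_{l-1}-d_l)$. We require that
\begin{equation}\label{eq:indep}
\dist\Big(\sum_l g_ld_l,\ 2\pi n\mathbb{Z}\Big) \ge G
\qquad \text{for all } g \in \mathbb{Z}^D \text{ with }
0<\|g\|_\infty \le G.
\end{equation}
At step $l$ we enforce this for the $g$ whose last nonzero entry is $g_l$.
Each such $g$ excludes at most $(2G+3)(2G/\tau+1)$ values of $d_l$, so at
most $C$ values are excluded in total. Since
$\sum_d|Y_{l-1} \cap (Y_{l-1}-d)|=|Y_{l-1}|^2$, some allowed $d_l$ gives
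$$|Y_l| \ge \frac{|Y_{l-1}|^2-C|Y_{l-1}|}{Cn}.$$
By induction $|Y_l| \ge cnk^{-2^l\delta} \ge c\sqrt{k}$ for $l \le D$.

Take $y \in Y_D$. All $2^D$ points obtained by adding a subset of the $d_l$
to $y$ lie in $Y_0$. Pick a zero for each of them, and let $z$ be the sum
of the corresponding kernel vectors. For $0 \le t<n$,
$$\Big|z_t-e^{(u+iy)t/n}\prod_{l=1}^D(1+e^{id_lt/n})\Big|
\le 2^De^B \cdot 4\tau \le 1.$$

\emph{The vector $z$ is concentrated.} Let $\avg$ denote the average over
$0 \le t<n$. By \eqref{eq:indep} and the formula for a geometric series,
$|\avg e^{it\sum_l g_ld_l/n}| \le \pi/G$ when $0<\|g\|_\infty \le G$.
Consider the two continuous functions $\prod_l|1+e^{i\phi_l}|$ and
$\prod_l|1+e^{i\phi_l}|^{1/2}$ on the $D$-dimensional torus. Approximate
them uniformly by trigonometric polynomials. For $G$ large in terms of $D$,
their averages over the points $\phi_l=d_lt/n$ are then within $1$ of their
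means over the torus.

These means are $\alpha^D$ and $\beta^D$, where $\alpha=4/\pi>1$ is the
mean of $|1+e^{i\phi}|$ and $\beta$ is the mean of its square root. We have
$\beta^2<\alpha$ because $|1+e^{i\phi}|$ is not constant. Thus
$$\avg|z_t| \ge e^{-B}(\alpha^D-1)-1, \qquad
\avg\sqrt{|z_t|} \le e^B(\beta^D+1)+1.$$
For large $D$ this implies $z \neq 0$ and
$\avg\sqrt{|z_t|}<\frac12\sqrt{\rho\mu}$, where $\mu=\avg|z_t|$.

Let $S=\{t : |z_t|>\mu/\rho\}$. Then $|S| \le \rho n$ and
$$\|z_{\bar S}\|_1 \le n\sqrt{\mu/\rho}\;\avg\sqrt{|z_t|}
< n\mu/2 = \|z\|_1/2.$$
This contradicts $s(h)>\rho n$.
\end{proof}

\begin{obs}
Theorems~\ref{thm:upper}, \ref{thm:law} and~\ref{thm:short} determine when
a constant fraction is possible. Along any sequence of parameters with
$n \ge k \to \infty$, we have $\liminf s^*(n,k,\epsilon)/n>0$ if and only
if
$$\liminf\frac{\epsilon n}{k}>0 \qquad \text{and} \qquad
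\liminf\frac{\log n}{\log k}>1.$$
\end{obs}

We leave open the exact order of $s^*$ when $n=k^{1+o(1)}$.

\bigskip

Related work: The case $\epsilon=0$ is due to Felzenszwalb \cite{Box}, who
sharpened a bound that follows from Donoho and Stark \cite{DS}. Litterio et
al.\ \cite{Motion} apply it to cameras and show experimentally that motion
blur can help. Fu et al.\ \cite{Multi} remove the kernel in one dimension
by using two boxes of coprime widths, which about doubles the number of
measurements. Coded exposure \cite{Raskar} replaces a box by a binary
pattern to improve its frequency response. Random filters were proposed for
compressed sensing in \cite{Tropp}. The guarantees in \cite{KMR} are for
subsampled circular convolution with a random filter as long as the signal,
and they do not apply to a short filter near the box. We are not aware of
earlier bounds on $s^*$ that depend on $\epsilon$. For $J=1$ the kernel in
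Theorem~\ref{thm:construct} is a subspace on which the normalized $\ell_1$
and $\ell_2$ norms are equivalent, as in Kashin's theorem \cite{Kashin}.
Here it must also be the solution space of a single recurrence with nearly
equal coefficients.

Several steps adapt known ideas. The expansion in
Proposition~\ref{prop:taylor} is that of Duffin and Eachus \cite{DE}, and
the passage from a kernel vector to a limit on all methods is from
\cite{CDD}. Proposition~\ref{prop:mid} uses Maurey's empirical method, as
in \cite{RV}, with a decomposition into levels in the spirit of \cite{HR}.
Its use of \v{S}id\'ak's inequality to avoid a logarithm follows Gluskin
\cite{Gluskin}. Related $\ell_1$ estimates for Gaussian circulant matrices
appear in \cite{DJR}. Proposition~\ref{prop:high} is an application of
Bourgain's theorem and of his way of joining dyadic blocks \cite{Bourgain}.
The last two steps of Theorem~\ref{thm:short} combine Szemer\'edi's cube
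lemma with the fact that large cubes obstruct the $\Lambda(1)$ property
\cite{FP}.

\begin{thebibliography}{99}

\bibitem{Bourgain} J. Bourgain. Bounded orthogonal systems and the
$\Lambda(p)$-set problem. \emph{Acta Math.}, 162:227--245, 1989.

\bibitem{CDD} A. Cohen, W. Dahmen, and R. DeVore. Compressed sensing and
best $k$-term approximation. \emph{J. Amer. Math. Soc.}, 22, 2009.

\bibitem{DJR} S. Dirksen, H. C. Jung, and H. Rauhut. One-bit compressed
sensing with partial Gaussian circulant matrices. \emph{Inf. Inference}, 9,
2020.

\bibitem{DS} D. Donoho and P. Stark. Uncertainty principles and signal
recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.

\bibitem{DE} R. Duffin and J. Eachus. Some notes on an expansion theorem of
Paley and Wiener. \emph{Bull. Amer. Math. Soc.}, 48, 1942.

\bibitem{Box} P. Felzenszwalb. Deconvolution with a box. arXiv:2407.11685,
2024.

\bibitem{FP} J. Fournier and L. Pigno. Analytic and arithmetic properties
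of thin sets. \emph{Pacific J. Math.}, 105, 1983.

\bibitem{Multi} D. Fu, G. Litterio, P. Felzenszwalb, and R. Zia. Multiscale
super resolution without image priors. arXiv:2604.21810, 2026.

\bibitem{Gluskin} E. Gluskin. Extremal properties of orthogonal
parallelepipeds and their applications to the geometry of Banach spaces.
\emph{Math. USSR Sbornik}, 64, 1989.

\bibitem{HR} I. Haviv and O. Regev. The restricted isometry property of
subsampled Fourier matrices. In \emph{SODA}, 2016.

\bibitem{Kashin} B. Kashin. Diameters of some finite-dimensional sets and
classes of smooth functions. \emph{Math. USSR Izvestiya}, 11, 1977.

\bibitem{KMR} F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos
processes and the restricted isometry property. \emph{Comm. Pure Appl.
Math.}, 67, 2014.

\bibitem{Motion} G. Litterio, J.-D. Lizarazo-Ferro, P. Felzenszwalb, and
R. Zia. Super-resolution with structured motion. arXiv:2505.15961, 2025.

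\bibitem{Raskar} R. Raskar, A. Agrawal, and J. Tumblin. Coded exposure
photography: motion deblurring using fluttered shutter. \emph{ACM Trans.
Graph.}, 25, 2006.

\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from
Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.

\bibitem{Sidak} Z. \v{S}id\'ak. Rectangular confidence regions for the
means of multivariate normal distributions. \emph{J. Amer. Statist.
Assoc.}, 62, 1967.

\bibitem{TaoRMT} T. Tao. \emph{Topics in Random Matrix Theory}. American
Mathematical Society, 2012.

\bibitem{TaoB} T. Tao. Exploring the toolkit of Jean Bourgain.
arXiv:2009.06736, 2020.

\bibitem{Tropp} J. Tropp, M. Wakin, M. Duarte, D. Baron, and R. Baraniuk.
Random filters for compressive sampling and reconstruction. In
\emph{ICASSP}, 2006.

\bibitem{Zygmund} A. Zygmund. \emph{Trigonometric Series}. Cambridge
University Press, third edition, 2002.

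\end{thebibliography}

\end{document}
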